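# A DETERMINISTIC SMOOTHING METHOD FOR CONVEX STOCHASTIC SEMI-INFINITE PROGRAMS WITH A SCENARIO-FREE SQUARE ROOT ITERATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected value form of a stochastic generalized semi-infinite program with $n$ variables in the unit ball and finitely many scenarios. The problem is assumed feasible, and the objective and lower level value functions convex and 1-Lipschitz. We replace the scalar smoothing parameter of the implicit programming approach by an $n\times n$ matrix. Each iteration of the resulting deterministic method solves one smoothed lower level problem per function and scenario. The method finds a $\delta$-feasible, $\delta$-optimal point in $O(\sqrt n\,\nu^{12}\ln^8(n\nu/\delta))$ iterations, whatever the number of scenarios and their probabilities. Here $\nu$ is the parameter of a barrier attached to a single scenario. For a bi-affine constraint over a compact, strictly feasible index set given by $J$ linear or second-order cone constraints, or by a matrix inequality of order $J$, we give an explicit barrier with $\nu=O(J)$. For an arbitrary convex value function of $r$ linear forms, a barrier defined by a volume gives $\nu=O(r^2)$. This extends the $\sqrt n$ iteration bound of Lee and Sidford, up to logarithmic factors, from linear programs to nonlinear blocks of bounded size.

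**Key words:** *stochastic generalized semi-infinite programming, smoothing implicit programming method, self-concordant barrier, decomposition, iteration complexity*

**Mathematics Subject Classification:** *90C15, 90C34, 90C51, 90C60*

## 1 Introduction

In a stochastic generalized semi-infinite program, each realization $\omega$ carries a lower level problem with optimal value
$$v(x,\omega)=\sup_u\{g(x,u,\omega)\mid u\in T(x,\omega)\}.$$
Ling, Chen, Fukushima and Qi [13] proposed to impose the constraint $v\le 0$ in expectation. For scenarios $\omega_1,\dots,\omega_L$ with probabilities $p_1,\dots,p_L$, and with the decision $x\in\mathbb R^n$ confined to a ball, their model reads
$$\begin{array}{ll}\min\limits_{\|x\|\le1}&\sum_{l=1}^Lp_lf(x,\omega_l)\\[2pt] \text{s. t.}&\sum_{l=1}^Lp_lv(x,\omega_l)\le0.\end{array}\tag{1.1}$$
Their method smooths the lower level complementarity conditions with one scalar parameter, as Stein and Still [19] did for deterministic problems, and then eliminates the lower level variables. Its attraction is that the scenarios decouple. The analysis in [13] concerns the limits of global solutions of the smoothed problems. Here we ask how many times the lower level problems have to be solved when (1.1) is convex.

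Up to logarithmic factors, cutting plane methods [20] need order $n$ iterations, independently of $L$. Smoothing with a scalar parameter amounts to using a logarithmic barrier. For that approach, Zhao [21] and Mehrotra and Özevin [14] obtained order $\sqrt{J_0+LJ}$ iterations for linear and semidefinite recourse, where $J_0$ and $J$ are the barrier parameters of the first stage and of one scenario. The method of Lee, Song and Zhang [11] for general convex blocks of bounded size also takes order $\sqrt L$ iterations. Volumetric barriers [1] lower the power of the number of constraints without removing it. The universal barrier [17] shows that order $\sqrt n$ is possible in principle, but it is a high-dimensional volume that does not split over scenarios. Randomized smoothing [4, 9] needs order $n^{1/3}\delta^{-2/3}$ rounds for accuracy $\delta$, which is polynomial in $1/\delta$.

Lee and Sidford [10] attained order $\sqrt n$ for linear programs by giving each constraint its own barrier weight. Their method treats one-dimensional blocks, which in the present language means that the index sets are intervals. Dong, Lee and Ye [6, Appendix A] raise the use of such weights for larger blocks as an open question.

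We prove an iteration bound of this order for convex blocks. Suppose that (1.1) is feasible and that the functions in it are convex and 1-Lipschitz. Suppose also that each has what we call an ellipsoidal barrier with parameter $\nu$. Then a deterministic smoothing implicit programming method solves (1.1) to accuracy $\delta$ in
$$O\big(\sqrt n\;\nu^{12}\ln^8(n\nu/\delta)\big)$$
iterations. The number $L$ does not appear, even under a logarithm. We construct ellipsoidal barriers explicitly for bi-affine constraints over compact, strictly feasible index sets described by linear, second-order cone or semidefinite constraints. We construct them less explicitly for every Lipschitz convex function of a few linear forms. To our knowledge, no deterministic decomposition bound of this form was known for such nonlinear blocks. As in [14, 21], we count upper level iterations and treat the single-scenario problems as subroutines.

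The proof rests on a smoothing $\tilde v(x,B)$ with a matrix parameter $B$. Its second derivatives in $(x,B)$ are bounded above and below by its first derivative in $B$. Self-concordance deteriorates when a function is multiplied by a small probability, but this property is linear in $\tilde v$ and survives averaging. A log-determinant term then keeps the averaged first derivative, and hence the averaged Hessian, well conditioned.

Several ingredients are borrowed. Inscribed ellipsoids and log-determinants underlie [1, 10, 20]. The matrix inequality in Proposition 2.1 is a known approximation from robust semidefinite programming [2], and the variable $Z$ in (2.2) is an affine decision rule in the sense of [3]. The upper level function has the form used in Gaussian variational inference [5], and the update has the form of the natural gradient step in [8]. The new parts are the smoothing (3.1), the estimate in Theorem 3.1, and the resulting bound.

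Section 2 introduces ellipsoidal barriers and constructs them. Section 3 studies the smoothed value function. Section 4 gives the algorithm and its complexity, and Section 5 contains examples and limitations.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The space of symmetric matrices is $\mathbb S^n$, and a pair $(d,S)\in\mathbb R^n\times\mathbb S^n$ has norm $(\|d\|^2+\|S\|_F^2)^{1/2}$. The identity and zero matrices are $I$ and $O$. A cone is proper if it is closed, convex and pointed and has interior points. Its dual is $K^*$.

## 2 A Lifted Reformulation

This section replaces the epigraph of a value function by a convex set whose points also carry an ellipsoid.

Let $\nu\ge1$. A *$\nu$-barrier* on a nonempty open convex set $D$ is a convex $C^3$ function $\Phi$ that tends to $+\infty$ at the boundary and satisfies
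$$|\Phi'''(\zeta)[\eta,\eta,\eta]|\le2\|\eta\|_\zeta^3,\qquad|\Phi'(\zeta)[\eta]|\le\sqrt\nu\,\|\eta\|_\zeta,$$
where $\|\eta\|_\zeta^2=\Phi''(\zeta)[\eta,\eta]$. The set $D$ may contain lines, along which $\Phi$ is constant. We use the following known facts.

**Lemma 2.1.** *Let $\Phi$ be a $\nu$-barrier on $D$, and let $\zeta,\zeta'\in D$.*

*(a) If $\|\eta\|_\zeta<1$, then $\zeta\pm\eta\in D$. If both points $\zeta\pm\eta$ lie in $D$, then $\|\eta\|_\zeta\le3\nu$.*

*(b) With $s=\|\zeta-\zeta'\|_\zeta$, we have $(\Phi'(\zeta)-\Phi'(\zeta'))[\zeta-\zeta']\ge s^2/(1+s)$.*

*(c) The function $\exp(-\Phi/\nu)$ is concave.*

*(d) Parameters add under sums. They are preserved by affine substitution, and by minimization over the fibres of an affine surjection if these fibres meet $D$ in bounded sets.*

*(e) Let $F$ be a $\nu'$-barrier on the interior of a proper cone $K$. Let $\mathcal A$ be a $C^3$ map on $D$ with $-\mathcal A''(\zeta)[\eta,\eta]\in K$ for all $\zeta,\eta$, and with*
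$$-3\mathcal A''(\zeta)[\eta,\eta]-\mathcal A'''(\zeta)[\eta,\eta,\eta]\in K\quad\text{whenever }\zeta\pm\eta\in\operatorname{cl}D.$$
*Then $F\circ\mathcal A+\Phi$ is a $(\nu+\nu')$-barrier on $\mathcal A^{-1}(\operatorname{int}K)$, if that set is nonempty.*

*(f) On an open convex subset of $\mathbb R^m$ without lines, the logarithm of the volume of the polar set about the variable point is a $C^\infty$ $m$-barrier, called the universal barrier.*

Parts (a)–(d) are in [16, Chapter 5] and [17, Chapters 2 and 5], part (e) is [15, Theorem 9.1.1], and part (f) is from [12, 17].

**Definition 2.1.** *An ellipsoidal barrier for a proper cone $K\subset\mathbb R^m$ is a barrier $\varphi(y,Z)$ on a set $D_K\subset\mathbb R^m\times\mathbb R^{m\times2n}$ with two properties. Both $D_K$ and $\varphi$ are invariant under $Z\mapsto ZQ$ for orthogonal $Q$. For all $z\in\mathbb R^m$ and unit vectors $e\in\mathbb R^{2n}$,*
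$$(y,ze^T)\in D_K\iff y\pm z\in\operatorname{int}K.$$
*An ellipsoidal barrier for a convex function $v:\mathbb R^n\to\mathbb R$ is a barrier $\Phi(x,C,\tau)$ on a set $D\subset\mathbb R^n\times\mathbb R^{n\times2n}\times\mathbb R$ that is invariant in the same way under $C\mapsto CQ$ and satisfies, for all $k\in\mathbb R^n$ and unit vectors $e$,*
$$(x,ke^T,\tau)\in D\iff v(x+k)+v(x-k)<2\tau.\tag{2.1}$$

If $(y,Z)\in D_K$, averaging $Z$ with $Z(2ee^T-I)$ shows that $y\pm Ze\in\operatorname{int}K$ for every unit vector $e$. Thus $(y,Z)$ describes an ellipsoid inside $K$. Similarly, $(x,C,\tau)\in D$ implies $(x,O,\tau)\in D$, which means $\tau>v(x)$.

We assign rank $1$ to a half-line, rank $2$ to a second-order cone of any dimension, and rank $J$ to the cone of positive semidefinite matrices of order $J$. The rank of a product is the sum of the ranks.

**Proposition 2.1.** *(1) A product of half-lines, second-order cones and semidefinite cones of total rank $J$ has an ellipsoidal barrier with parameter $2J$.*

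*(2) Every proper cone in $\mathbb R^m$ has an ellipsoidal barrier with parameter $m(2m+1)$.*

*Proof.* (1) The sum of ellipsoidal barriers of the factors is an ellipsoidal barrier of the product, so we consider one factor $K$. It can be represented as the set of positive semidefinite elements of a space of symmetric matrices that contains $I$ and is closed under squaring. For a second-order cone, use the matrices $y_0I+\sum_jy_j\Gamma_j$, where the $\Gamma_j$ are traceless, symmetric and anticommuting, with $\Gamma_j^2=I$. Such a space is closed under $(y,z)\mapsto zy^{-1}z$; see [7].

Let $F$ be the standard $J$-barrier of $K$. With $z_i$ the columns of $Z$, put
$$\mathcal A(y,Z)=y-\sum_iz_iy^{-1}z_i,\qquad\varphi(y,Z)=F(y)+F(\mathcal A(y,Z)).$$
The sum over $i$ is invariant under $Z\mapsto ZQ$. For $y\succ O$, the inequality $y-zy^{-1}z\succ O$ says that $\|y^{-1/2}zy^{-1/2}\|<1$, which is equivalent to $y\pm z\succ O$.

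For a direction $(\dot y,\dot Z)$, let $w_i=\dot z_i-\dot yy^{-1}z_i$. Since $z_i+s\dot z_i=(y+s\dot y)y^{-1}z_i+sw_i$, the matrix $\mathcal A(y+s\dot y,Z+s\dot Z)$ is an affine function of $s$ minus $s^2\sum_iw_i^T(y+s\dot y)^{-1}w_i$. Its derivatives at $s=0$ therefore satisfy
$$-\mathcal A''=2\sum_iw_i^Ty^{-1}w_i,\qquad-3\mathcal A''-\mathcal A'''=6\sum_iw_i^Ty^{-1}(y-\dot y)y^{-1}w_i.$$
Lemma 2.1(e), applied with the barrier $(y,Z)\mapsto F(y)$, gives the claim.

(2) For any number $j$ of columns, let
$$D_j=\{(y,Z)\mid y+Z\xi\in\operatorname{int}K\ \text{ for all }\xi\in\mathbb R^j,\ \|\xi\|\le1\}.$$
This set is open and convex and contains no line. Membership depends only on $(y,ZZ^T)$, and the rank one condition holds.

The universal barrier of $D_{2m}$ has parameter $m(2m+1)$ and is invariant under $Z\mapsto ZQ$. It is thus a function of $(y,ZZ^T)$, and we define $\varphi$ on $D_{2n}$ by the same function. By Schwarz's theorem [18], a smooth invariant of a compact linear group is a smooth function of generators of the invariant polynomials. Here the generators are the entries of $y$ and $ZZ^T$. Applying the theorem after multiplication by invariant cutoff functions shows that $\varphi$ is smooth.

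The function $\varphi$ tends to infinity at the boundary, because $Z\mapsto[(ZZ^T)^{1/2},O]$ is continuous. Along any line in $D_{2n}$, the rows of $Z$ stay in a subspace of dimension at most $2m$. The restriction of $\varphi$ to that line is therefore a restriction of the barrier of $D_{2m}$ to a line, and it inherits convexity and both differential inequalities. □

For the nonnegative orthant, part (1) gives $\varphi(y,Z)=-\sum_j\ln(y_j^2-\|Z_j\|^2)$, where $Z_j$ is the $j$th row of $Z$.

**Theorem 2.1.** *(1) Let $g(x,u)=u^T(Ax+b)+g_0(x)$ with $g_0$ affine. Let*
$$T=\{u\in\mathbb R^r\mid c-Hu\in K^*\}$$
*be compact, and let $c-Hu_0\in\operatorname{int}K^*$ for some $u_0$. If $K$ has an ellipsoidal barrier $\varphi$ with parameter $\nu_K$, then*
$$\Phi(x,C,\tau)=\min_{y,Z}\{\varphi(y,Z)-\ln(\tau-g_0(x)-c^Ty)\mid H^Ty=Ax+b,\ H^TZ=AC\}\tag{2.2}$$
*is an ellipsoidal barrier for $v(x)=\max_{u\in T}g(x,u)$, with parameter $\nu_K+1$.*

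*(2) Let $v$ be convex and 1-Lipschitz on $\mathbb R^n$, and let it depend on $x$ only through $r$ linear forms. On the unit ball, $v$ coincides with a convex 1-Lipschitz function that has an ellipsoidal barrier with parameter $(r+2)(2r+5)+1$.*

*Proof.* (1) Since $T$ is bounded, $-Hu\in K^*$ only for $u=0$. Hence $H^TK=\mathbb R^r$, and so $H^T(\operatorname{int}K)=\mathbb R^r$. Conic duality gives
$$v(x)=g_0(x)+\inf\{c^Ty\mid H^Ty=Ax+b,\ y\in\operatorname{int}K\}.\tag{2.3}$$
For fixed $(x,C,\tau)$, the quantity $(c-Hu_0)^Ty$ is bounded above on the feasible set of (2.2). This bounds $y$, and then $y\pm Ze\in K$ bounds $Z$. By Lemma 2.1(d), $\Phi$ is a $(\nu_K+1)$-barrier. It inherits invariance from $\varphi$.

If $(y,Z)$ is feasible in (2.2) for $C=ke^T$, then $y\pm Ze$ are feasible in (2.3) at $x\pm k$. Thus $v(x+k)+v(x-k)<2\tau$. Conversely, suppose this inequality holds, and choose nearly optimal $y_\pm$ in (2.3) at $x\pm k$. Then $y=(y_++y_-)/2$ and $Z=(y_+-y_-)e^T/2$ are feasible in (2.2). This proves (2.1).

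(2) Consider the affine functions that support $v$ at points of the unit ball. Their closed convex hull is compact and has dimension at most $r+1$. Its pointwise maximum is 1-Lipschitz and equals $v$ on the ball. After parametrizing the affine hull, this maximum takes the form in (1), with $K^*$ the cone generated by $\{1\}\times T$. Apply Proposition 2.1(2) with $m\le r+2$. □

Part (2) places no condition on the lower level problem that produces $v$. In particular, its index set may depend on $x$.

**Assumption A.** Problem (1.1) is feasible. On the unit ball, each of the functions $f(\cdot,\omega_l)$ and $v(\cdot,\omega_l)$ coincides with a convex 1-Lipschitz function on $\mathbb R^n$ that has an ellipsoidal barrier with parameter $\nu$.

Other radii and Lipschitz constants reduce to this case by scaling, which divides the required accuracy by their product.

## 3 Smoothing Approximation with a Matrix Parameter

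Throughout this section, $v$ is one convex 1-Lipschitz function with an ellipsoidal $\nu$-barrier $\Phi$ on $D$. By subtracting constants we arrange that $v(0)=0$ and $\Phi(0,O,1)=0$. A square matrix $C$ in an argument of $\Phi$ stands for $[C,O]$.

Fix $\varepsilon\in(0,1/2]$ and put
$$U=2n+11,\qquad q=12\ln(U/\varepsilon),\qquad\rho(\lambda)=\lambda-1-\ln\lambda.$$
For $\zeta=(x,C,\tau)\in D$ and $\lambda>0$, define the jointly convex function
$$\Gamma(\zeta,\lambda)=\tau+\varepsilon^2\exp\big(\Phi(\zeta)/\nu+q\rho(\lambda)\big).$$
For $B\in\mathbb R^{n\times n}$, the *smoothed lower level problem* is
$$\tilde v(x,B)=\min_{\tau\in\mathbb R,\ \lambda>0}\Gamma\big((x,\lambda B,\tau),\lambda\big).\tag{3.1}$$
The estimates below hold on the set
$$\mathcal X=\{(x,B)\mid\|x\|\le5,\ \|B\|\le2\}.$$
We begin with an identity that expresses a first derivative of $\Phi$ through second derivatives.

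**Lemma 3.1.** *Let $\zeta=(x,C,\tau)\in D$ with $C$ square, and let $N=C^T\nabla_C\Phi(\zeta)\in\mathbb R^{n\times n}$. Then $N$ is symmetric positive semidefinite, and*
$$\operatorname{tr}(P^TNP)=\|(0,[O,CP],0)\|_\zeta^2\qquad\text{for all }P\in\mathbb R^{n\times n}.\tag{3.2}$$

*Proof.* For a skew-symmetric matrix $G$, the function $\theta\mapsto\Phi(x,[C,O]e^{\theta G},\tau)$ is constant. Taking $G$ supported in the upper left block and differentiating once shows that $N$ is symmetric. Next take
$$G=\begin{pmatrix}O&P\\-P^T&O\end{pmatrix}.$$
Then $[C,O]G=[O,CP]$ and $[C,O]G^2=[-CPP^T,O]$. Differentiating twice gives (3.2), and hence $N\succeq O$. □

**Proposition 3.1.** *Problem (3.1) has a unique solution $(\tau,\lambda)$. The function $\tilde v$ is $C^2$, is 1-Lipschitz in $x$, and satisfies $\tilde v(x,B)\ge v(x)$. The matrix*
$$M=B^T\nabla_B\tilde v(x,B)$$
*is symmetric positive semidefinite. If $(x,B)\in\mathcal X$, then $1/2\le\lambda\le1$, $\operatorname{tr}M\le Uq/2$, and*
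$$\tilde v(x,B)+\nabla_x\tilde v(x,B)^T(x'-x)\le v(x')+2\operatorname{tr}M+4\varepsilon\qquad\text{for }\|x'\|\le1.\tag{3.3}$$

*Proof.* We first estimate the positive concave function $\psi=\exp(-\Phi/\nu)$.

For every $k$, the ray from $(0,O,1)$ in the direction $(k,O,\|k\|)$ lies in $D$. This is therefore a recession direction of $D$, and $\psi$ is nondecreasing along it. It follows that $\tilde v$ is 1-Lipschitz in $x$, and that
$$\psi(x,O,\|x\|+1)\ge1.\tag{3.4}$$
By (2.1), the point $(x,O,v(x))$ lies in $\operatorname{cl}D$. So does $(x,2B,\|x\|+2\|B\|_*)$, because $2B$ is a convex combination of matrices $ke^T$ with $\|k\|=2\|B\|_*$. Taking convex combinations with the point in (3.4), we obtain
$$\psi(x,O,v(x)+\varepsilon)\ge\varepsilon/3\ \ \text{ if }\|x\|\le1,\qquad\psi\big(x,B,\|x\|+\|B\|_*+\tfrac12\big)\ge\tfrac12.\tag{3.5}$$
In the other direction,
$$\psi(x,C,\tau)\le\psi(x,O,\tau)\le\max\{1,\|x\|+\tau\}.\tag{3.6}$$
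The first inequality holds because $\psi$ is concave and even in $C$. For the second, let $s$ exceed the right-hand side. Then $(0,O,1)$ is a convex combination of $(x,O,\tau)$, with weight $1/s$, and the point $(-x,O,s-\tau)/(s-1)$ of $D$. Hence $1\ge\psi(x,O,\tau)/s$.

By (3.5), problem (3.1) is feasible. On a sublevel set, $\tau$ is bounded because $\tau>v(x)$. Then (3.6) bounds $\rho(\lambda)$, and $\Phi$ is bounded above. The sublevel sets are thus compact.

The Hessian in $(\tau,\lambda)$ is positive definite. Indeed, $\rho''>0$, and $\|(0,O,1)\|_\zeta>0$ by Lemma 2.1(a), since $D$ contains no line in the $\tau$ direction. So the minimizer is unique, and $\tilde v$ is $C^2$ by the implicit function theorem. Clearly $\tilde v>\tau>v(x)$.

At the minimizer, let $\zeta=(x,\lambda B,\tau)$ and $\mu=(\tilde v-\tau)/\nu>0$, and let $N$ be as in Lemma 3.1. The envelope formula and stationarity in $\lambda$ give
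$$M=\mu N,\qquad\operatorname{tr}N=\nu q(1-\lambda).\tag{3.7}$$
Thus $M$ is symmetric positive semidefinite and $\lambda\le1$.

Now let $(x,B)\in\mathcal X$. By (3.5), $\tilde v\le\|x\|+\|B\|_*+1\le2n+6$. Since $\tau>-5$, we have $\nu\mu\le U$, and (3.6) gives $\psi(\zeta)\le U$. Therefore
$$e^{q\rho(\lambda)}=\nu\mu\,\psi(\zeta)/\varepsilon^2\le U^2/\varepsilon^2.$$
This means $\rho(\lambda)\le1/6<\rho(1/2)$, so $\lambda\ge1/2$. The bound on $\operatorname{tr}M$ follows from (3.7).

Finally, at $(\zeta,\lambda)$ the partial derivatives of $\Gamma$ satisfy
$$\partial_\tau\Gamma=0,\quad\nabla_x\Gamma=\nabla_x\tilde v,\quad\langle\nabla_C\Gamma,\lambda B\rangle=\operatorname{tr}M,\quad\partial_\lambda\Gamma=-\operatorname{tr}M/\lambda.$$
By (3.5), the value of $\Gamma$ at $((x',O,v(x')+\varepsilon),1)$ is at most $v(x')+4\varepsilon$. The gradient inequality for $\Gamma$ now gives
$$v(x')+4\varepsilon\ge\tilde v+\nabla_x\tilde v^T(x'-x)-\operatorname{tr}M/\lambda,$$
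which implies (3.3). □

Keep the notation $\zeta,\lambda,\mu,N$ of this proof, and let $\zeta_0=(x,O,\tau)$. Define the seminorm
$$|\eta|_0=\inf\{s>0\mid\zeta_0\pm\eta/s\in D\}.$$
It is invariant under orthogonal transformations of the columns of the matrix component. Using this invariance with $Q=-I$, and then (2.1), we obtain
$$|(k,O,a)|_0\le|(k,C,a)|_0,\qquad|(0,ke^T,0)|_0=\inf_{a\in\mathbb R}|(k,O,a)|_0.\tag{3.8}$$
The equality holds because $v(x+k)+v(x-k)<2\tau$ exactly when $v(x\pm k)<\tau\pm a$ for some $a$.

**Lemma 3.2.** *If $(x,B)\in\mathcal X$, then for all $\eta$,*
$$\tfrac12|\eta|_0\le\|\eta\|_\zeta\le3\nu^2q\,|\eta|_0.$$

*Proof.* If $\|\eta\|_\zeta<1$, then $\zeta\pm\eta\in D$. Averaging with $(x,-\lambda B,\tau)\in D$ gives $\zeta_0\pm\eta/2\in D$. This proves the first inequality.

Put $\pi=\nu q\ge4$ and $s=\|\zeta-\zeta_0\|_\zeta$. By evenness, $\Phi'(\zeta_0)[\zeta-\zeta_0]=0$. Lemma 2.1(b) and (3.7) then give
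$$s-1<\frac{s^2}{1+s}\le\operatorname{tr}N\le\frac\pi2,$$
so $s<\pi-1$. Hence $\zeta_+=\zeta+(\zeta-\zeta_0)/(\pi-1)$ lies in $D$, and $\zeta=\zeta_0/\pi+(1-1/\pi)\zeta_+$. Consequently $\zeta_0\pm\eta\in D$ implies $\zeta\pm\eta/\pi\in D$, and then $\|\eta\|_\zeta\le3\nu\pi$ by Lemma 2.1(a). □

We can now prove the main estimate. Put
$$\kappa=400\,\nu^4q^2.$$

**Theorem 3.1.** *Let $(x,B)\in\mathcal X$, $d\in\mathbb R^n$ and $S\in\mathbb S^n$, and let $M=B^T\nabla_B\tilde v(x,B)$. Then*
$$\frac1\kappa\big(d^TMd+\operatorname{tr}(MS^2)\big)\le\partial_\theta^2\,\tilde v(x+\theta Bd,Be^{\theta S})\Big|_{\theta=0}\le\kappa\big(d^TMd+\operatorname{tr}(MS^2)\big).\tag{3.9}$$

*Proof.* Let the variables of (3.1) move as $\tau+\theta a$ and $\lambda e^{\theta\ell}$. The argument of $\Phi$ then has velocity
$$\eta=(Bd,\ \lambda B(S+\ell I),\ a)$$
and acceleration $(0,\lambda B(S+\ell I)^2,0)$. The second derivative of $\Gamma$ at $\theta=0$ is $\mu\,\Xi(a,\ell)$, where
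$$\Xi(a,\ell)=\frac1\nu\big(\Phi'(\zeta)[\eta]+\nu q(\lambda-1)\ell\big)^2+\|\eta\|_\zeta^2+\operatorname{tr}\big(N(S+\ell I)^2\big)+\nu q\lambda\ell^2.$$
The minimizer in (3.1) is nondegenerate, so the middle term of (3.9) equals $\mu\min_{a,\ell}\Xi(a,\ell)$. Since $M=\mu N$, it suffices to compare this minimum with $d^TNd+\operatorname{tr}(NS^2)$.

Put $\gamma=6\nu^2q$, and let $e$ be the $(n+1)$st coordinate vector of $\mathbb R^{2n}$. By (3.2),
$$d^TNd=\|(0,\lambda Bde^T,0)\|_\zeta^2,\qquad\operatorname{tr}(NS^2)=\|(0,[O,\lambda BS],0)\|_\zeta^2.\tag{3.10}$$

For the lower bound, take any $a$ and $\ell$. From (3.8) and $\lambda\le1$ we have $|(0,\lambda Bde^T,0)|_0\le|\eta|_0$. Lemma 3.2 and (3.10) give $d^TNd\le\gamma^2\|\eta\|_\zeta^2$. Also $\operatorname{tr}N=\nu q(1-\lambda)\le\nu q\lambda$, so
$$\operatorname{tr}(NS^2)\le2\operatorname{tr}\big(N(S+\ell I)^2\big)+2\nu q\lambda\ell^2.$$
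Adding the two estimates yields $d^TNd+\operatorname{tr}(NS^2)\le\gamma^2\,\Xi(a,\ell)$.

For the upper bound, take $\ell=0$. Since $\Phi'(\zeta)[\eta]^2\le\nu\|\eta\|_\zeta^2$, we have $\Xi(a,0)\le2\|\eta\|_\zeta^2+\operatorname{tr}(NS^2)$. By (3.8) and invariance,
$$\inf_a|\eta|_0\le\lambda^{-1}|(0,\lambda Bde^T,0)|_0+|(0,[O,\lambda BS],0)|_0.$$
Lemma 3.2, (3.10) and $\lambda\ge1/2$ give
$$\inf_a\|\eta\|_\zeta\le\gamma\Big(2\sqrt{d^TNd}+\sqrt{\operatorname{tr}(NS^2)}\Big).$$
Thus $\min\Xi\le(10\gamma^2+1)(d^TNd+\operatorname{tr}(NS^2))$. Since $10\gamma^2+1\le\kappa$, the proof is finished. □

**Remark 3.1.** Let $T=\{u\mid h(u)=Hu-c\le0\}$, and use the barrier (2.2). Let $u$ be the multiplier of the equation $H^Ty=Ax+b$ in the resulting problem (3.1). The optimality conditions include
$$\nabla_ug(x,u)-\nabla h(u)y=0,\qquad-y_jh_j(u)=\frac{2\mu y_j^2}{y_j^2-\|Z_j\|^2}.$$
This is the smoothed complementarity system of [13], except that each constraint of each scenario has its own smoothing parameter. These parameters are determined by $x$ and the common matrix $B$.

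**Remark 3.2.** With (2.2), problem (3.1) is a smooth convex program in $(y,Z,\tau,\lambda)$ with linear equations. Averaging $Z$ with its reflection in the row space of $AB$ shows that, after a rotation, only $r$ columns of $Z$ are needed. The problem then has at most $m(r+1)+2$ variables, whatever $n$ and $L$ are. Its solution minimizes $\tau/\mu+\Phi+\nu q\rho$, so it lies on the central path of a self-concordant function. On $\mathcal X$, the proof of Proposition 3.1 shows that the path parameter satisfies $\varepsilon^2/U\le\nu\mu\le U$.

## 4 Algorithm and Its Complexity Analysis

We first minimize one expected value and then return to (1.1).

**Assumption B.** The function $V=\sum_lp_lv_l$ is a finite convex combination of convex 1-Lipschitz functions, each with an ellipsoidal $\nu$-barrier. It attains its minimum $V^*$ over $\mathbb R^n$ at a point $x^*$ with $\|x^*\|\le1$.

Normalize each $v_l$ as in Section 3, and put $\tilde V=\sum_lp_l\tilde v_l$. For $t>0$ define
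$$F_t(x,B)=t\tilde V(x,B)+\frac n2\big(\|x\|^2+\|B\|_F^2\big),$$
$$\mathcal R_t(x,B)=\big(B^T\nabla_xF_t,\ B^T\nabla_BF_t-I\big)\in\mathbb R^n\times\mathbb S^n.$$
The zeros of $\mathcal R_t$ are the stationary points of $F_t-\ln|\det B|$. The algorithm follows them as $t$ grows, using the constants
$$\beta=\frac1{2\kappa},\qquad\alpha=\frac\beta{60},\qquad\sigma=\frac{\alpha\beta^2}{12\sqrt n}.$$

**Algorithm 4.1.** *Set $x^0=0$, $B_0=I/\sqrt n$ and $t_0=\alpha/(Uq)$. For $k=0,1,\dots$, return $x^k$ if $t_k=n/\varepsilon$. Otherwise solve (3.1) at $(x^k,B_k)$ for every scenario, and form*
$$(d,S)=-\beta\big(\mathcal R_{t_k}(x^k,B_k)+\Delta_k\big),$$
*where $\Delta_k\in\mathbb R^n\times\mathbb S^n$ is any evaluation error with $\|\Delta_k\|\le\alpha\beta^2/4$. Set*
$$x^{k+1}=x^k+B_kd,\qquad B_{k+1}=B_k(I+S),\qquad t_{k+1}=\min\{(1+\sigma)t_k,\ n/\varepsilon\}.$$

Once the gradients of the $\tilde v_l$ have been averaged, an iteration needs a fixed number of $n\times n$ matrix products. Since $t_k\le n/\varepsilon$, and $\|B_k\|\le 2$ by the analysis below, these gradients are needed only to an accuracy that is inverse polynomial in $n$, $\nu$ and $1/\varepsilon$.

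Let $\mathcal H(x,B)$ be the Hessian at the origin of $(d,S)\mapsto F_t(x+Bd,Be^S)$. It is a symmetric operator on $\mathbb R^n\times\mathbb S^n$. Assumption B is in force in the next three lemmas.

**Lemma 4.1.** *(1) If $\|x\|\le5$ and $\|\mathcal R_t(x,B)\|\le1/2$, then $nB^TB\preceq\frac32I$, $(x,B)\in\mathcal X$, and the spectrum of $\mathcal H(x,B)$ lies in $[\beta,3/(4\beta)]$.*

*(2) Along a curve with velocity $\dot x=Bd$, $\dot B=BS$, where $S\in\mathbb S^n$,*
$$\dot{\mathcal R}_t=\mathcal H(x,B)(d,S)+(SB^T\nabla_xF_t,\ O).\tag{4.1}$$

*Proof.* (1) The matrix $\bar M=B^T\nabla_BF_t=t\sum_lp_lM_l+nB^TB$ lies between $\frac12I$ and $\frac32I$. Each $M_l$ is positive semidefinite, so $nB^TB\preceq\frac32I$ and $(x,B)\in\mathcal X$.

The quadratic part of $F_t$ contributes $n\|Bd\|^2+2n\operatorname{tr}(B^TBS^2)$ to the second derivative. It therefore satisfies (3.9) with $M=nB^TB$. Adding this to the inequalities (3.9) for the $\tilde v_l$, with weights $tp_l$, shows that $F_t$ satisfies (3.9) with $M=\bar M$. The spectral bound follows.

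(2) For fixed $(d',S')$, differentiate $F_t'(x,B)[Bd',BS']$ along the curve. The result is
$$F_t''[(Bd,BS),(Bd',BS')]+\operatorname{tr}(\bar MSS')+(B^T\nabla_xF_t)^TSd'.$$
Because $\bar M$ is symmetric, the first two terms are the bilinear form of $\mathcal H$. □

**Lemma 4.2.** *Let $\|x\|\le4$, $\|\mathcal R_t(x,B)\|\le a\le\alpha$ and $\|\Delta\|\le a\beta^2/4$. Put $(d,S)=-\beta(\mathcal R_t(x,B)+\Delta)$, $x^+=x+Bd$ and $B^+=B(I+S)$. Then*
$$\|\mathcal R_t(x^+,B^+)\|\le(1-\beta^2/2)a.$$
*Moreover, $\|x^+-x\|$ and $\|B^+-B\|$ are at most $4\beta a$, and $|F_t(x^+,B^+)-F_t(x,B)|\le4\sqrt n\,\beta a$.*

*Proof.* Let $\eta=(d,S)$. Then $\|\eta\|\le2\beta a\le1/4$, and $\|B\|\le2$ gives the two displacement bounds. On the segment $x_\theta=x+\theta Bd$, $B_\theta=B(I+\theta S)$, $0\le\theta\le1$, we have $\|x_\theta\|\le5$. The velocity is $(B_\theta d_\theta,B_\theta S_\theta)$, where
$$\eta_\theta=(d_\theta,S_\theta)=\big((I+\theta S)^{-1}d,\ (I+\theta S)^{-1}S\big).$$
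Here $S_\theta$ is symmetric, $\|\eta_\theta\|\le\frac83\beta a$, and $\|\eta_\theta-\eta\|\le\frac{16}3\beta^2a^2$.

As long as $\|\mathcal R_t\|\le1/2$, Lemma 4.1 gives
$$\|\dot{\mathcal R}_t\|\le\Big(\frac3{4\beta}+\frac12\Big)\frac83\beta a\le3a.$$
By continuity, $\|\mathcal R_t\|\le4a<1/2$ on the whole segment.

Let $\bar{\mathcal H}$ be the average of $\mathcal H$ over the segment. Integrating (4.1), we obtain
$$\mathcal R_t(x^+,B^+)=(I-\beta\bar{\mathcal H})\mathcal R_t(x,B)-\beta\bar{\mathcal H}\Delta+\xi,$$
where
$$\|\xi\|\le\frac3{4\beta}\cdot\frac{16}3\beta^2a^2+\frac83\beta a\cdot4a\le15\beta a^2\le\frac{\beta^2a}4.$$
The operator $\beta\bar{\mathcal H}$ is symmetric with spectrum in $[\beta^2,3/4]$. The three terms thus have total norm at most $(1-\beta^2)a+\beta^2a/4+\beta^2a/4$.

Finally, $|\dot F_t|=|\langle\mathcal R_t+(0,I),\eta_\theta\rangle|\le(\frac12+\sqrt n)\frac83\beta a\le4\sqrt n\,\beta a$. □

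**Lemma 4.3.** *If $0<t\le n/\varepsilon$, $\|x\|\le7/2$ and $\|\mathcal R_t(x,B)\|\le\alpha$, then*
$$\|x\|\le13/4,\qquad V(x)\le V^*+8n/t.$$

*Proof.* Keep $t$ fixed and apply Lemma 4.2 repeatedly, with $\Delta=0$ and $a_j=(1-\beta^2/2)^j\alpha$. Since $4\beta\sum_ja_j=2/15$, the first component keeps norm below $4$, so the lemma always applies. The iterates converge to a point $(\bar x,\bar B)\in\mathcal X$ with
$$\mathcal R_t(\bar x,\bar B)=0,\qquad\|x-\bar x\|\le\tfrac2{15},\qquad F_t(x,B)\le F_t(\bar x,\bar B)+\tfrac2{15}\sqrt n.$$
The second component of $\mathcal R_t=0$ shows that $\bar B$ is invertible and that $t\sum_lp_l\operatorname{tr}M_l+n\|\bar B\|_F^2=n$. The first then gives $t\nabla_x\tilde V=-n\bar x$. Summing (3.3) with $x'=x^*$ and weights $tp_l$, we find
$$t\tilde V(\bar x,\bar B)+n\|\bar x\|^2-n\|\bar x\|\le tV^*+6n.\tag{4.2}$$
Since $\tilde V\ge V\ge V^*$, this forces $\|\bar x\|\le3$, and so $\|x\|\le13/4$. From (4.2) and $\|\bar B\|_F\le1$ we also have
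$$F_t(\bar x,\bar B)\le tV^*+6n+n\big(\|\bar x\|-\tfrac12\|\bar x\|^2\big)+\tfrac n2\le tV^*+7n.$$
Hence $tV(x)\le F_t(x,B)\le tV^*+8n$. □

**Theorem 4.1.** *Suppose that Assumption B holds and $0<\varepsilon\le1/2$. Then Algorithm 4.1 stops after $O(\sqrt n\,\nu^{12}\ln^7(n\nu/\varepsilon))$ iterations and returns a point $x$ with $V(x)\le V^*+8\varepsilon$. The implied constant is absolute.*

*Proof.* We show by induction that
$$\|x^k\|\le7/2,\qquad\|\mathcal R_{t_k}(x^k,B_k)\|\le\alpha.\tag{4.3}$$
At the initial point, $\mathcal R_{t_0}=t_0(B_0^T\nabla_x\tilde V,\sum_lp_lM_l)$. By Proposition 3.1 its norm is at most $t_0(1+Uq/2)\le\alpha$.

Suppose that (4.3) holds for $k$, and write $(x,B)=(x^{k+1},B_{k+1})$. Lemmas 4.3 and 4.2 give
$$\|x\|\le13/4+4\beta\alpha\le7/2,\qquad\|\mathcal R_{t_k}(x,B)\|\le(1-\beta^2/2)\alpha.$$
At $(x,B)$ we have the identity
$$\mathcal R_{t_{k+1}}-\mathcal R_{t_k}=\frac{t_{k+1}-t_k}{t_k}\Big(\mathcal R_{t_k}+(-nB^Tx,\ I-nB^TB)\Big).$$
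Since $nB^TB\preceq\frac32I$, the right-hand side has norm at most
$$\sigma\big(\alpha+\tfrac72\sqrt{3n/2}+\sqrt n\big)\le6\sigma\sqrt n=\alpha\beta^2/2.$$
This proves (4.3) for $k+1$.

Lemma 4.3 with $t=n/\varepsilon$ gives the accuracy. The number of iterations is $O(\sigma^{-1}\ln(n/(\varepsilon t_0)))$, and $\sigma^{-1}=O(\sqrt n\,\kappa^3)=O(\sqrt n\,\nu^{12}q^6)$. □

The expected value constraint is handled by a search over one multiplier.

**Theorem 4.2.** *Suppose that Assumption A holds, and let $0<\delta\le1/2$. Let $f^*$ be the optimal value of (1.1). Then $O(\ln(1/\delta))$ runs of Algorithm 4.1, each followed by one evaluation of the constraint, produce a point $x$ with*
$$\|x\|\le1,\qquad\sum_lp_lv(x,\omega_l)\le\delta,\qquad\sum_lp_lf(x,\omega_l)\le f^*+\delta.$$
*The total number of iterations is $O(\sqrt n\,\nu^{12}\ln^8(n\nu/\delta))$, with an absolute constant. In particular, it does not depend on $L$ or on the probabilities.*

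*Proof.* Let $\bar f$ and $\bar v$ be the expected values of the extensions in Assumption A, and let $\hat x$ solve (1.1). For $\theta\in[0,1]$ put
$$\mathcal L_\theta=(1-\theta)\bar f+\theta\bar v,\qquad V_\theta(x)=\tfrac12\mathcal L_\theta(x)+\tfrac12\max\{\|x\|-1,0\}.$$
The last maximum equals $\max\{u^Tx-s\mid\|u\|\le s\le1\}$. By Proposition 2.1(1) and Theorem 2.1(1), it has an ellipsoidal barrier with parameter $7$. Projection onto the unit ball does not increase $V_\theta$, because $\mathcal L_\theta$ is 1-Lipschitz. So $V_\theta$ satisfies Assumption B with parameter $\max\{\nu,7\}$.

Running Algorithm 4.1 with $\varepsilon=\delta/64$ and projecting the result gives a point $x_\theta$ in the ball with
$$\mathcal L_\theta(x_\theta)\le\mathcal L_\theta(\hat x)+\delta/4.$$
If $\bar v(x_0)\le\delta$, return $x_0$. Otherwise note that $\bar v(x_1)\le\delta/4$. Bisection then finds $\theta<\theta'$ with
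$$\theta'-\theta\le\delta/16,\qquad\bar v(x_\theta)>\delta\ge\bar v(x_{\theta'}).$$
The function $\bar f-\bar v$ varies by at most $4$ on the ball. Hence $\mathcal L_\theta\le\mathcal L_\theta(\hat x)+\delta/2$ at both $x_\theta$ and $x_{\theta'}$.

Choose $s\in[0,1]$ with $s\bar v(x_\theta)+(1-s)\bar v(x_{\theta'})=\delta$, and return $x=sx_\theta+(1-s)x_{\theta'}$. By convexity, $\bar v(x)\le\delta$ and
$$(1-\theta)\bar f(x)+\theta\delta\le\mathcal L_\theta(\hat x)+\delta/2\le(1-\theta)f^*+\delta/2.$$
Since $\theta<1$ and $\frac12-\theta\le1-\theta$, it follows that $\bar f(x)\le f^*+\delta$. □

## 5 Final Remarks

With a matrix in place of the scalar smoothing parameter, the implicit programming approach solves convex problems of the form (1.1) in a number of iterations that grows like $\sqrt n$ and is independent of the number of scenarios. The scenarios remain decoupled, and only $x$, $B$ and $t$ change between iterations. The following examples illustrate Assumption A. In each, the functions are scaled to be 1-Lipschitz and the decision lies in the unit ball.

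**Example 1.** Let
$$g(x,u,\omega_l)=-\tfrac12u^TG_lu+u^T(A_lx+b_l)+g_{0l}(x),$$
with $G_l\succeq O$ and $g_{0l}$ affine. Let each index set be a polytope given by $J$ inequalities, with a strictly feasible point. This is a convex version of the example in [13]. Introduce a bounded hypograph variable for the quadratic term, which adds one second-order cone and one half-line. Theorem 2.1 then gives $\nu=2J+7$, whatever the dimension of $u$.

**Example 2.** Formula (2.3) is the recourse function of a two-stage stochastic conic program. Theorem 4.2 therefore applies with $\nu=2J+1$ to two-stage semidefinite programs with a linear first stage cost, complete recourse, strictly feasible second stage duals, and second stage matrices of order $J$. For fixed $J$, it replaces the factor $\sqrt L$ in [14] by $\sqrt n$, at the cost of additional logarithms that do not involve $L$.

**Example 3.** Suppose that the constraint $v(x,\omega_l)\le0$ is imposed in every scenario, as in the almost sure model of [13], and that the objective is linear. If $v$ has the form in Theorem 2.1(1), so does $\max\{v,0\}$. Its index set is $\{(u,s)\mid sc-Hu\in K^*,\ 0\le s\le1\}$, and its constraint function is $u^T(Ax+b)+sg_0(x)$. Applying Theorem 4.2 to these functions, with equal weights and accuracy $\delta/L$, satisfies every constraint to within $\delta$. In particular, a feasible problem with $L$ second-order cone constraints of arbitrary dimensions is solved to accuracy $\delta$ in $O(\sqrt n\ln^8(nL/\delta))$ iterations.

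The results have several limits. They require convex value functions, so they do not cover the general nonconvex model of [13]. They bound upper level iterations, and we have not analysed bit complexity. The barrier in Theorem 2.1(2) requires volumes in dimension $O(r^2)$, so that case is meant for small $r$. Finally, the powers of $\nu$ and of the logarithm are large, and we have not tried to optimize them. We do not know whether $O(\sqrt{n\nu}\,\ln(1/\delta))$ iterations suffice.
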